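\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EC}{\mathbb{E}_{\mathcal C}}
\newcommand{\Ew}{\mathbb{E}_{\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Minimax Rates for High-Dimensional Varying Coefficient Models with Endogenous Functional Random Effects}
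\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, the minimax risk for sparse varying coefficients in longitudinal data when each individual has a smooth random effect that is correlated with the covariates. The sampling times are random, with an unknown density that need not be smooth. If coefficients and effects both have $\alpha$ derivatives, and the sparsity and the number of visits are fixed, the rate for $n$ individuals is $n^{-\alpha/(\alpha+1)}$. The previous bound was $(\log q/n)^{2\alpha/(3\alpha+1)}$ for $q$ covariates. Two visits per individual suffice, because differences can be given signed weights computed from the sampling times of other individuals. The rate has an elbow where the effects become smoother than the coefficients.
\end{abstract}

\section{Introduction}

Suppose that each of $n$ individuals is observed at $m\ge2$ random times, and that
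\begin{equation}\label{model}
y_{ij}=z_{ij}^\T\gamma(t_{ij})+\xi_i(t_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m.
\end{equation}
The vector $z_{ij}\in\R^q$ holds the covariates at time $t_{ij}\in[0,1]$, and $\varepsilon_{ij}$ is noise. The target $\gamma:[0,1]\to\R^q$ has $\alpha$ derivatives and at most $s$ nonzero coordinates. The random effect $\xi_i$ has $r$ derivatives and is endogenous, meaning that it may be correlated with the covariates. Two special cases are familiar.
\begin{enumerate}
\item With $\xi_i\equiv0$ and independent observations, \eqref{model} is the sparse varying coefficient model of Klopp and Pensky (2015).
\item With $\xi_i$ constant in time, it is a fixed effects panel model, and any difference within an individual removes $\xi_i$.
\end{enumerate}

Law and Ritov (2021) studied the general case. They difference observations of one individual that are less than $h$ apart, expand $\gamma$ in $K$ basis functions, and apply the lasso. There are $N\asymp nm\min(1,mh)$ such differences, and the theorem in their Section 2.3 bounds the integrated squared error by a quantity of order at least
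\begin{equation}\label{LR}
sK^{-2\alpha}+h^2+sK\log(qK)/N .
\end{equation}
The best choice of $h$ and $K$ gives
\begin{equation}\label{LRrate}
s\Big(\frac{\log q}{nm}\Big)^{\frac{2\alpha}{2\alpha+1}}+\Big(\frac{s^{1+1/(2\alpha)}\log q}{nm^2}\Big)^{\frac{2\alpha}{3\alpha+1}}
\end{equation}
or more. Their setup gives the effects and the coefficients the same Sobolev smoothness $r=\alpha\ge2$, but this theorem uses only that the effects are Lipschitz. We know of no later improvement, and of no lower bound that reflects the endogeneity. For their smoothness classes we show, under the design and growth conditions stated below, that the minimax rate is
\begin{equation}\label{ourrate}
s(nm)^{-\frac{2\alpha}{2\alpha+1}}+\frac{s\log(eq/s)}{nm}+\Big(\frac{s\log(eq/s)}{nm^2}\Big)^{\frac{2\alpha}{2\alpha+1}}+s^{\frac{2\alpha^2-1}{2\alpha^2+\alpha-1}}(nm^2)^{-\frac{\alpha}{\alpha+1}} .
\end{equation}

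There are three results. (i) A polynomial time estimator replaces $h^2$ in \eqref{LR} by $h^{2r}$, and $K\log(qK)$ by $K+\log(eq/s)$. It does so even for $m=2$, when no individual admits a difference of higher order. (ii) When $Kh>1$, a second estimator divides the squared bias by a further factor $Kh$. (iii) A matching lower bound gives the minimax rate for general $\alpha$ and $r$.

Minimax theory for discretely sampled curves, as in Cai and Yuan (2011) and Reimherr, Sriperumbudur and Kang (2019), takes the effects to be centered given the covariates. Han, Ren and Zhu (2017) analyze a pairwise difference lasso with a single nuisance function. Our problem is closer to those treated by higher order influence functions (Robins et al., 2008, 2009). We take two ideas from that work: pairs of observations can correct a bias, and hard alternatives are those that a single observation cannot detect. For $r\le\alpha$ our exponent is the one found for conditional treatment effects by Kennedy et al.\ (2024), with $nm^2$ in place of the squared sample size and $r/2$ as the average nuisance smoothness; see Liu and Neykov (2026) for global risk. The upper bound of Kennedy et al.\ needs conditions on the design density. Rough densities are the subject of Hou and Li (2026) and, for variance estimation, of Aronow and Lopatto (2026) and Dobriban et al.\ (2026). Those problems have a few nuisance functions shared by the whole sample, whereas \eqref{model} has $n$ of them and a sparse high-dimensional target. Here a rough density turns out to cost nothing, and the exponent of Kennedy et al.\ ceases to be optimal when $r>\alpha$. That the costs of selection and smoothing add, rather than multiply, is known for sparse additive models (Raskutti, Wainwright and Yu, 2012).

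\subsection{Organization of the Paper}

Sections \ref{single} and \ref{multi} present the two estimators. Section \ref{minimax} states the minimax theorem and compares it with \eqref{LRrate}. All proofs are in the Supplement.

\subsection{Notation and Definitions}

We fix integers $\alpha\ge2$ and $r\ge1$ and numbers $B\ge3$ and $L>0$. Positive constants $c,C$ depend only on these four quantities. The parameters $n$, $m\ge2$, $1\le s\le q$ and $R\ge1$ may vary, and $\ell=\log(eq/s)$.

The Euclidean norm is $|\cdot|$. The norm and inner product of $L^2[0,1]$, for scalar or vector valued functions, are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. The Sobolev norm is given by $\|g\|_{H^a}^2=\sum_{k=0}^a\|g^{(k)}\|^2$. For a random variable, $\|X\|_{\psi_a}=\inf\{b:\E\exp(|X/b|^a)\le2\}$.

A \emph{resolution} is a pair $(J,K)$ of powers of two with $J\ge m$. It divides $[0,1]$ into $J$ \emph{cells} of length $h=1/J$, used for differencing, and into $K$ \emph{bins} of length $1/K$, used for approximating $\gamma$. Let $\V_K$ be the space of $\R^q$ valued functions that are polynomials of degree less than $\alpha$ on each bin. Let $\V_{K,S}$ be the subspace with nonzero coordinates confined to $S\subseteq\{1,\dots,q\}$. A subscript $S$ on an element of $\V_K$, or on an operator, denotes its projection, or compression, to $\V_{K,S}$. Finally, put
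\[
\kappa=\max(1,K/J),\qquad
\Delta(J,K)^2=s\log(qnm)\Big\{\frac{\one\{K<J\}}{n}+\frac{\kappa^2JK\log(nm)}{nm^2}\Big\}.
\]

\section{Estimation at a Single Resolution}\label{single}

For distinct points $t_0,\dots,t_r$ in a cell $I$, let $(c_0,\dots,c_r)$ be the unit vector in the direction of $(\prod_{b\ne a}(t_a-t_b)^{-1})_{a=0}^r$. These are divided difference coefficients, so $\sum_ac_aP(t_a)=0$ for every polynomial $P$ of degree less than $r$. An individual with $r+1$ visits in $I$ would therefore give a contrast in which the effect has order $h^r$. Such individuals are rare or absent. However, $\sum_ac_a=0$ implies, for any numbers $X_a,Y_a$, that
\begin{equation}\label{algebra}
\Big(\sum_ac_aX_a\Big)\Big(\sum_ac_aY_a\Big)=-\sum_{a<b}c_ac_b(X_a-X_b)(Y_a-Y_b).
\end{equation}
For exchangeable observations the terms on the right have equal means. Each needs measurements at only two times. The other times enter only through the weight, so they can be borrowed from other individuals.

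Accordingly, the first $\lfloor n/2\rfloor$ individuals supply pairs and the rest lend their times. Let $N_0$ be the largest integer such that every cell contains at least two times from each of $N_0$ suppliers, and at least $2rN_0$ times from lenders. In each cell take $N_0$ such suppliers and two observations from each. Attach to each pair $2r$ lenders' times from that cell, using no time twice. All choices are made in the order of the labels $(i,j)$, so they depend only on which cells contain the times. This gives $N=JN_0$ pairs.

Let a pair $e$ consist of $(t_e,z_e,y_e)$ and $(t_e',z_e',y_e')$, with cell $I_e$ and borrowed times $\tau_1,\dots,\tau_{2r}$. Its weight is
\[
W_e=-\binom{r+1}{2}c_0c_1\quad\text{evaluated at }(t_e,t_e',\tau_1,\dots,\tau_{r-1}).
\]
The weight is bounded. It equals $1/2$ when $r=1$ and can be negative when $r\ge2$. Write $F_e(v)=z_e^\T v(t_e)$, $F_e'(v)=(z_e')^\T v(t_e')$ and $D_e=F_e-F_e'$. Define a symmetric operator $\hat A$ on $\V_K$ and an element $\hat b\in\V_K$ by
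\[
\ip{v}{\hat Av}=\frac1N\sum_eW_eD_e(v)^2,\qquad
\ip{v}{\hat b}=\frac1N\sum_eW_eD_e(v)(y_e-y_e').
\]

Since $\hat A$ may be indefinite, we use iterative hard thresholding (Blumensath and Davies, 2009) with an enlarged sparsity level (Jain, Tewari and Kar, 2014). Let $\mu\ge2$ be the constant of Lemma \ref{means}, which depends only on $r$ and $B$, and let $\bar s=\lceil1+\mu^4\rceil s$. Let $\mathcal T$ keep the $\min(\bar s,q)$ coordinates of largest $L^2$ norm and set the others to zero. Starting from $\theta^0=0$, run
\[
\theta^{k+1}=\mathcal T\{\theta^k+\mu^{-1}(\hat b-\hat A\theta^k)\}
\]
for $\lceil\alpha\mu^4\log K\rceil$ steps. The estimator $\hat\gamma$ is the projection of the last iterate onto $\{v:\|v\|\le R\}$. If $N=0$, set $\hat\gamma=0$.

\subsection{Sample Size}

Borrowing times does not change the order of the number of pairs.

\begin{proposition}\label{size}
Let the times be i.i.d.\ with a density between $B^{-1}$ and $B$, and let $J^2\log(nm)\le c\,nm^2$. With probability at least $1-C(nm)^{-2\alpha-1}$, we have $N\ge c\,nm^2/J$ and, if $K<J$, no individual supplies more than $C\{m^2/(JK)+\log(nm)\}$ pairs to any one bin.
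\end{proposition}

\subsection{Assumptions}

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The individuals are i.i.d. Each has a latent variable $\omega_i$ that determines $\xi_i$. Given $\omega_i$, the $(t_{ij},z_{ij})$, $j\le m$, are i.i.d., and $t_{ij}$ has a density $f$ that does not depend on $\omega_i$. Moreover, $B^{-1}\le f\le B$.
\item\label{A2} For each unit vector $v$, the law of $v^\T z_{ij}$ given $t_{ij}$ has $\psi_2$ norm at most $B$, and $\Var(v^\T z_{ij}\mid\omega_i,t_{ij})\ge B^{-1}$.
\item\label{A3} Given all latent variables, times and covariates, the errors are independent and centered, with $\psi_2$ norms at most $B$.
\item\label{A4} Almost surely, $\|\xi_i\|_{H^r}\le L$.
\item\label{A5} At most $s$ coordinates of $\gamma$ are nonzero, and $\|\gamma\|_{H^\alpha}\le R$.
\end{enumerate}

\begin{remark}
Law and Ritov assume eigenvalue conditions on the differenced design. We assume \ref{A1} and \ref{A2} instead and prove the eigenvalue bounds. Assumption \ref{A1} makes the times uninformative about the effects, and Proposition \ref{informative} shows that this cannot be dropped. The variance bound in \ref{A2} keeps differencing from removing the covariates along with the effect. A fixed Sobolev ball for each coordinate of $\gamma$ corresponds to $R^2\asymp s$. The effects need not be centered, so a term $x_i^\T\beta(t)$ from time invariant covariates can be absorbed into $\xi_i$ if its $H^r$ norm is bounded.
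\end{remark}

\begin{example}
Let $z_{ij}=u_i(t_{ij})+w_{ij}$, where $u_i$ is a measurable process with uniformly sub-Gaussian marginals and $w_{ij}\sim N(0,I_q)$. Suppose that the times, the $w_{ij}$ and the $\omega_i=(u_i,\xi_i)$ are independent. This structure is covered by \ref{A1} and \ref{A2}. The process $u_i$ needs no smoothness, and its dependence on $\xi_i$ is unrestricted.
\end{example}

\subsection{Main Results}

\begin{theorem}\label{thm1}
Assume \ref{A1}--\ref{A5}. If $J^2\log(nm)\le c\,nm^2$ and $\Delta(J,K)\le c$, then
\[
\E\|\hat\gamma-\gamma\|^2\le C\Big\{R^2K^{-2\alpha}+J^{-2r}+\frac{sJ(K+\ell)}{nm^2}\Big\}.
\]
\end{theorem}

With $R^2\asymp s$, $h=1/J$ and $N\asymp nm^2h$, these three terms correspond to those of \eqref{LR}.

\section{Estimation across Resolutions}\label{multi}

Suppose that $K>J$. On a given support there are about $sK$ parameters, but a smooth effect can produce a large bias in only about $sJ$ directions. These directions can be learned from the covariates. We estimate them from closer pairs, which are less biased but fewer.

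For $t_0,\dots,t_r$ and $x$ in a cell $I$, define the scaled Peano kernel
\[
\Phi(x;t_0,\dots,t_r)=\frac{h^{1-r}c_0}{(r-1)!}\sum_ac_a(t_a-x)^{r-1}\one\{t_a>x\}.
\]
Then $|\Phi|\le\sqrt{r+1}$, and Taylor's formula at the left end of $I$ gives
\begin{equation}\label{peano}
c_0\sum_ac_ag(t_a)=h^{r-1}\int_Ig^{(r)}(x)\Phi(x;t_0,\dots,t_r)\,dx .
\end{equation}
Define a second bounded weight, and a symmetric operator $\hat G$ on $\V_K$, by
\begin{align*}
U_e&=\frac1h\int_{I_e}\Phi(x;t_e,\tau_1,\dots,\tau_r)\,\Phi(x;t_e',\tau_{r+1},\dots,\tau_{2r})\,dx,\\
\ip{v}{\hat Gv}&=\frac1N\sum_eU_eF_e(v)F_e'(v).
\end{align*}

Take powers of two $J\le J_*<K$, write $J_*=2^{j_*}J$, and let $\kappa=K/J$. For $j=0,\dots,j_*$, compute $\hat A_j,\hat b_j,\hat G_j$ from the same data at resolution $(J_j,K_j)=(2^jJ,2^jK)$, and put $\eta_j=2^{(2r-1)j}/\kappa$. For each $S$ with $|S|\le2s$, proceed as follows.
\begin{enumerate}
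\item Let $E_j$ be the span of the eigenvectors of $\hat G_{j,S}$ with eigenvalues above $2\eta_j$.
\item Let $H_0=L^2([0,1];\R^S)$, $H_j=\sum_{k=j-1}^{j_*-1}\hat A_{k,S}^{-1}E_k$ for $1\le j\le j_*$, and $H_{j_*+1}=\{0\}$. These spaces decrease. Let $Q_j$ be the orthogonal projection onto $H_j\cap H_{j+1}^\perp$.
\item Set $\tilde\gamma^S=\sum_{j=0}^{j_*}Q_j\hat A_{j,S}^{-1}\hat b_{j,S}$.
\end{enumerate}
Among sets $S'$ of size $s$, let $\hat S$ minimize $\max\{\|\tilde\gamma^S-\tilde\gamma^{S'}\|:S\supseteq S',\ |S|\le2s\}$. The estimator $\tilde\gamma$ is the projection of $\tilde\gamma^{\hat S}$ onto $\{v:\|v\|\le R\}$. If any of these objects is undefined, set $\tilde\gamma=0$.

\subsection{Main Results}

\begin{theorem}\label{thm2}
Assume \ref{A1}--\ref{A5} with $r\ge2$. If $\max\{m,\log(nm)\}\le J\le J_*<K$ and $\kappa\Delta(J,K)\le c$, then
\[
\E\|\tilde\gamma-\gamma\|^2\le C\Big\{R^2K^{-2\alpha}+\frac{J^{-2r}}{\kappa}+J_*^{-2r}+\frac{s(JK+J_*\ell)}{nm^2}\Big\}.
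\]
\end{theorem}

\section{Minimax Rates}\label{minimax}

Let $\mathcal P$ be the set of models satisfying \ref{A1}--\ref{A5}. Put $\rho=\rho_1+\rho_2+\rho_3+\rho_4$, where
\begin{gather*}
\rho_1=\Big(\frac{R^{1/\alpha}s}{nm}\Big)^{\frac{2\alpha}{2\alpha+1}},\qquad
\rho_2=\frac{s\ell}{nm},\qquad
\rho_3=\Big(\frac{s\ell}{nm^2}\Big)^{\frac{2r}{2r+1}},\\
\rho_4=\min\bigg\{\Big(\frac{R^{1/\alpha}s}{nm^2}\Big)^{\frac{2\alpha r}{2\alpha r+\alpha+r}},\ 
R^{\frac{2r-2}{2\alpha r+r-1}}\Big(\frac{s}{nm^2}\Big)^{\frac{\alpha(2r-1)}{2\alpha r+r-1}}\bigg\}.
\end{gather*}
The first two terms are present without any random effect. The last two are the cost of endogeneity.

\subsection{Assumptions}

Let $\kappa_0=\max\{1,(R^{2r/\alpha}\rho^{1-r/\alpha})^{1/(2r-1)}\}$, and let $c_0=c_0(\alpha,r,B,L)>0$ be sufficiently small.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $s\log(qnm)\le c_0n$.
\item\label{B2} $\kappa_0^4\,\rho\log(qnm)\log^{2r}(nm)\le c_0$.
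\item\label{B3} Either $r\ge2$ or $\kappa_0=1$.
\end{enumerate}

\begin{remark}
For bounded $R$ and small $\rho$, \ref{B3} holds, and $\kappa_0^4\rho$ is of the order of a positive power of $\rho$ because $\alpha\ge2$. Then \ref{B2} is consistency with a margin of logarithmic factors. For $R^2=s$ and $r=\alpha$, we have $\kappa_0=s^{1/(2\alpha-1)}$. Condition \ref{B1} excludes a single individual, a case that Law and Ritov allow.
\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm3}
Under \ref{B1}--\ref{B3},
\[
c\rho\le\inf_{\check\gamma}\sup_{\mathcal P}\E\|\check\gamma-\gamma\|^2\le C\rho .
\]
The lower bound holds already for uniform times, Gaussian covariates, i.i.d.\ standard normal errors, periodic $\gamma$, and centered periodic effects.
\end{theorem}

\begin{example}[Equal smoothness]
Taking $r=\alpha$ and $R^2\asymp s$ gives \eqref{ourrate}. The active coordinates in our lower bound have equal norms, so the same rate holds when each coordinate lies in a fixed Sobolev ball. For fixed $s$ and $\log q=O(\log(nm))$, it reduces to
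\[
(nm)^{-2\alpha/(2\alpha+1)}+(nm^2)^{-\alpha/(\alpha+1)} .
\]
Endogeneity thus leaves the rate unchanged exactly when $m\gtrsim n^{1/(2\alpha)}$. The corresponding threshold in \eqref{LRrate} is $n^{\alpha/(\alpha+1)}$, up to logarithms. For fixed $m$ and $\alpha=2$, the exponent improves from $4/7$ to $2/3$. As $\alpha$ grows it tends to $1$, while that of \eqref{LRrate} tends to $2/3$.
\end{example}

\begin{example}[The elbow]
For fixed $m,s,R$ and $\log q=O(\log n)$, the minimax rate is
\[
n^{-2\alpha r/(2\alpha r+\alpha+r)}\quad\text{if }r\le\alpha,\qquad
n^{-\alpha(2r-1)/(2\alpha r+r-1)}\quad\text{if }r>\alpha .
\]
At $r=1$ this is \eqref{LRrate} without the logarithm.
\end{example}

\begin{remark}
When $\kappa_0$ is bounded, for instance when $r\le\alpha$ and $R$ is bounded, the polynomial time estimator $\hat\gamma$ attains the rate. Otherwise we use $\tilde\gamma$, which enumerates supports, and we do not know whether that can be avoided. Both estimators are tuned with knowledge of the class.
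\end{remark}

The last result shows that the gain from smooth effects requires uninformative times.

\begin{proposition}\label{informative}
Let $m=2$ and $q=s=R=1$. Let the times be uniform, the covariates random signs and the errors standard normal, all independent. If $\xi_i$ may be any function of the individual's times and covariates that satisfies \ref{A4}, then the minimax risk is at least $cn^{-2\alpha/(3\alpha+1)}$, for every $r$.
\end{proposition}

\section*{References}
{\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.} 27.
\item Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39.
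\item Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.
\item Han, F., Ren, Z. and Zhu, Y. (2017). Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930.
\item Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{Adv. Neural Inf. Process. Syst.} 27.
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Ann. Statist.} 52.
\item Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. \emph{Ann. Statist.} 43.
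\item Law, M. and Ritov, Y. (2021). High-dimensional varying coefficient models with functional random effects. arXiv:2110.06426.
\item Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.
\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13.
\item Reimherr, M., Sriperumbudur, B. and Kang, H. B. (2019). Optimal function-on-scalar regression over complex domains. arXiv:1902.07284.
\item Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
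\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{description}}

\newpage
\begin{center}\Large Supplement\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Lemmata}

The first lemma is standard.

\begin{lemma}\label{nets}
Let $\mathcal W$ be the union of the unit balls of $M$ subspaces of dimension at most $d$, and let $d'=1+d+\log M$.
\begin{enumerate}[label=(\alph*)]
\item If $Z$ is a random linear functional with $\|Z(v)\|_{\psi_2}\le\sigma$ on $\mathcal W$, then $\E\sup_{\mathcal W}Z^2\le C\sigma^2d'$.
\item Let $Z_i$ be independent random quadratic forms with $\|Z_i(v)\|_{\psi_1}\le a_i$ on $\mathcal W$, where $\max_ia_i\le a$ and $\sum_ia_i\le A$. With probability at least $1-2e^{-x}$,
\[
\sup_{\mathcal W}\Big|\sum_i(Z_i-\E Z_i)\Big|\le C\big\{\sqrt{aA(d'+x)}+a(d'+x)\big\}.
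\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each unit sphere has a $1/4$-net of at most $9^d$ points. The supremum of the absolute value of a linear or quadratic form is at most twice its maximum on the net. Take a union bound, using the sub-Gaussian tail for (a) and Bernstein's inequality for (b) (Vershynin, 2018, Theorem 2.8.1 and Section 4.4).
\end{proof}

Fix a resolution and assume \ref{A1}--\ref{A5}. Let $\mathcal C$ be the $\sigma$-field that records the cell of every sampling time. It determines the pairs and the labels of their borrowed times. Write $\EC$ for expectation given $\mathcal C$, and $\Ew$ for expectation given $\mathcal C$ and all the $\omega_i$. Assumption \ref{A1} has the following consequences.
\begin{itemize}
\item Given $\mathcal C$, the $\omega_i$ keep their law. Different suppliers, each taken together with its borrowed times, are independent.
\item Given $\mathcal C$ and the $\omega_i$, all the $(t_{ij},z_{ij})$ are independent. A time in cell $I$ has density $f_I=f/\int_If$, which lies between $B^{-2}/h$ and $B^2/h$. The law of $z_{ij}$ given $(\omega_i,t_{ij})$ is unchanged.
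\end{itemize}
Since all cells hold the same number of pairs,
\begin{equation}\label{balance}
\frac1N\sum_e\frac1h\int_{I_e}g=\int_0^1g .
\end{equation}
Let $\xi_e$ be the effect of the supplier of $e$, and let $d_e=\xi_e(t_e)-\xi_e(t_e')$. Put
\[
\Lambda(v)=\frac1N\sum_e\{F_e(v)^2+F_e'(v)^2\},\qquad
\Xi=\frac1N\sum_e\frac1h\int_{I_e}(\xi_e^{(r)})^2,\qquad
\bar G=\Ew\hat G,\qquad G=\EC\hat G .
\]

\begin{lemma}\label{means}
There is $\mu=\mu(r,B)\ge2$ such that the following hold when $N>0$.
\begin{enumerate}[label=(\alph*)]
\item For $v\in L^2$, $\EC\Lambda(v)\le C\|v\|^2$. For unit $v\in\V_K$, $2/\mu\le\EC\ip{v}{\hat Av}\le\mu/2$.
\item The operators $\bar G$ and $G$ are positive semidefinite, $\|G\|_{\rm op}\le C$, and $\tr G_S\le C|S|J$.
\item We have $\EC\Xi\le L^2$ and, for all $v\in\V_K$,
\[
\Big\{\frac1N\sum_e\Ew[W_eD_e(v)d_e]\Big\}^2\le Ch^{2r}\,\Xi\,\ip{v}{\bar Gv}.
\]
\end{enumerate}
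\end{lemma}

\begin{proof}
The bound on $\EC\Lambda$ follows from \ref{A2} and \eqref{balance}. As the weights are bounded, it gives the upper bounds on $\EC\hat A$ and $G$.

Fix a pair with supplier $i$ and cell $I$. Given $\omega_i$, let $(t_a,z_a)$, $a=0,\dots,r$, be i.i.d.\ copies of $(t_e,z_e)$, and let $X_a=z_a^\T v(t_a)$. Borrowed times have the same law $f_I$ as the $t_a$. Hence \eqref{algebra} and exchangeability give
\begin{align}
\Ew[W_eD_e(v)^2]&=\Ew\Big(\sum_ac_aX_a\Big)^2,\label{id1}\\
\Ew[W_eD_e(v)d_e]&=\Ew\Big[\sum_ac_aX_a\sum_bc_b\xi_i(t_b)\Big]=(r+1)\,\Ew\Big[X_0c_0\sum_bc_b\xi_i(t_b)\Big].\label{id2}
\end{align}
Given also the times, the $X_a$ are independent. So by \ref{A2}, the right side of \eqref{id1} is at least $B^{-1}\Ew[c_0^2|v(t_0)|^2]$. Let $\epsilon=1/\{2r(r+1)B^2\}$. Given $t_0$, with probability at least $1/2$ all the times are at least $\epsilon h$ apart, and then $c_0^2\ge\epsilon^{2r}/(r+1)$. Thus \eqref{id1} is at least $ch^{-1}\int_I|v|^2$, and \eqref{balance} completes (a).

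Let $\varphi_e(x;v)=\Ew[X_0\Phi(x;t_0,\dots,t_r)]$. The two halves of $U_eF_eF_e'$ use disjoint observations and are conditionally i.i.d. Therefore
\[
\ip{v}{\bar Gv}=\frac1N\sum_e\frac1h\int_{I_e}\varphi_e(x;v)^2\,dx\ge0 .
\]
With $u_i(t)=\E[z_{ij}\mid\omega_i,t_{ij}=t]$, we can write $\varphi_e(x;v)=\int_Iv(t)^\T u_i(t)k(x,t)\,dt$, where $|k|\le C/h$. By Bessel's inequality, the sum of $\varphi_e(x;v)^2$ over an orthonormal basis of $\V_{K,S}$ is at most $Ch^{-2}\int_I|u_{i,S}|^2$. By \ref{A2} this has mean at most $C|S|/h$, which proves (b).

By \eqref{peano}, the right side of \eqref{id2} equals $(r+1)h^{r-1}\int_I\xi_i^{(r)}(x)\varphi_e(x;v)\,dx$. The Cauchy--Schwarz inequality in $(e,x)$ gives the display in (c). Finally, the effects are identically distributed and independent of $\mathcal C$, so \eqref{balance} gives $\EC\Xi=\E\|\xi_1^{(r)}\|^2\le L^2$.
\end{proof}

\section{Proofs for Section \ref{single}}

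\begin{proof}[Proof of Proposition \ref{size}]
The hypothesis and $J\ge m$ imply $n\ge2$ and $J\le nm$. Since $mh\le1$, an individual has at least two times in a given cell with probability at least
\[
\binom m2(h/B)^2(1-h/B)^{m-2}\ge m^2h^2/(6B^2).
\]
The number of eligible suppliers in a cell and the number of lenders' times in it are therefore both binomial with mean at least $c\,nm^2h^2$. By Chernoff's bound, $N_0\ge c\,nm^2h^2$ except with probability $2J\exp(-c\,nm^2h^2)$. This is small enough by the hypothesis.

An individual has two times in each of $k$ given cells with probability at most $(mBh)^{2k}$. If $K<J$, it supplies $k$ or more pairs to a given bin with probability at most
\[
\binom{J/K}{k}(mBh)^{2k}\le\Big(\frac{eB^2m^2}{JKk}\Big)^k .
\]
This is at most $2^{-k}$ once $k\ge2eB^2m^2/(JK)$. A union bound over the $nK\le(nm)^2$ combinations of individual and bin finishes the proof.
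\end{proof}

Let $\Ev_0\in\mathcal C$ be the event of Proposition \ref{size}. Let $\U$ be the set of $v\in\V_K$ with $\|v\|\le1$ and at most $3\bar s$ nonzero coordinates. The logarithm of the number of such supports is at most $Cs\ell$.

\begin{lemma}\label{design}
Under the conditions of Theorem \ref{thm1}, $\EC\sup_\U\Lambda\le C$ on $\Ev_0$. There is an event $\Ev\subseteq\Ev_0$, determined by the latent variables, times and covariates, of probability at least $1-C(nm)^{-2\alpha-1}$, on which every unit $v\in\U$ satisfies
\begin{gather*}
\mu^{-1}\le\ip{v}{\hat Av}\le\mu,\qquad \Lambda(v)+\ip{v}{\bar Gv}\le C,\\
|\ip{v}{(\hat G-G)v}|+|\ip{v}{(\bar G-G)v}|\le C\Delta(J,K).
\end{gather*}
\end{lemma}

\begin{proof}
Condition on $\mathcal C$ and work on $\Ev_0$. Call the intervals of the coarser of the two partitions blocks. There are $\min(J,K)\le nm$ blocks. Each consists of $\kappa$ bins and contains $N\kappa/K$ pairs. No pair straddles two blocks, so the quadratic forms of $\hat A$, $\Lambda$, $\hat G$ and $\bar G$ are block diagonal. It suffices to bound their deviations for $v\in\U$ supported on one block.

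Let $n_i$ be the number of pairs that individual $i$ supplies to the block. Equivalence of norms for polynomials gives $\sup_t|v(t)|^2\le CK$. By \ref{A2}, and by Jensen's inequality in the case of $\bar G$, the contribution of individual $i$ to any of the four forms has $\psi_1$ norm at most $CKn_i/N$. These contributions are independent. So Lemma \ref{nets}(b) applies with
\[
A=C\kappa,\qquad a=CK\max_in_i/N,\qquad d'\le Cs\kappa\log(qnm).
\]
If $K\ge J$, a block is a cell and $n_i\le1$. If $K<J$, Proposition \ref{size} bounds $n_i$. In both cases $aA\,s\kappa\log(qnm)\le C\Delta^2$, where $\Delta=\Delta(J,K)\le1$.

A union bound over blocks now shows that, for every $x\ge1$, all four forms are within $Cx\Delta$ of their $\EC$ means on $\U$, with probability at least $1-8(nm)^{-x}$. Integrating this tail bounds $\EC\sup_\U\Lambda$. The other claims follow by taking $x=2\alpha+1$ and using Lemma \ref{means} and the smallness of $\Delta$.
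\end{proof}

Let $\theta$ be the orthogonal projection of $\gamma$ onto $\V_K$. Then $\supp\theta\subseteq\supp\gamma$ and $\|\theta\|\le R$, and Taylor's formula on each bin gives $\|\gamma-\theta\|\le CRK^{-\alpha}$. Decompose
\begin{equation}\label{score}
\ip{v}{\hat b-\hat A\theta}=T_1(v)+T_2(v)+T_3(v)+T_4(v),
\end{equation}
where
\begin{align*}
T_1(v)&=\frac1N\sum_eW_eD_e(v)D_e(\gamma-\theta),&
T_2(v)&=\frac1N\sum_eW_eD_e(v)(\varepsilon_e-\varepsilon_e'),\\
T_3(v)&=\frac1N\sum_eW_eD_e(v)d_e-T_4(v),&
T_4(v)&=\frac1N\sum_e\Ew[W_eD_e(v)d_e].
\end{align*}
Lemma \ref{means}(c) controls the bias $T_4$. The next lemma controls the rest.

\begin{lemma}\label{noise}
Under the conditions of Theorem \ref{thm1}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\E[\one_\Ev\sup_\U T_1^2]\le CR^2K^{-2\alpha}$.
\item For each $S$ with $|S|\le3\bar s$, choose a subspace of $\V_{K,S}$ of dimension at most $d$, as a function of the latent variables, times and covariates. If $\mathcal W$ is the union of their unit balls, then $\E[\one_\Ev\sup_{\mathcal W}T_2^2]\le CJ(d+s\ell)/(nm^2)$.
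\item $\E[\one_\Ev\sup_\U T_3^2]\le C\nu^2sJ(K+\ell)/(nm^2)$, where $\nu=1$ if $r=1$ and $\nu=1/J$ if $r\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use $T_1(v)^2\le C\Lambda(v)\Lambda(\gamma-\theta)$ with Lemmas \ref{means}(a) and \ref{design}.

For (b), condition on the latent variables, times and covariates. Different pairs use different errors, so on $\Ev$ we have $\|T_2(v)\|_{\psi_2}^2\le C\Lambda(v)/N\le CJ/(nm^2)$ for $v\in\U$. Apply Lemma \ref{nets}(a).

For (c), \ref{A4} and the Sobolev embedding give $|d_e|\le C\nu$. Under $\Ew$ the summands of $T_3$ are independent. Symmetrize with independent random signs $\sigma_e$, and then apply Lemma \ref{nets}(a) to the signs alone:
\[
\Ew\sup_\U T_3^2\le4\,\Ew\sup_\U\Big\{\frac1N\sum_e\sigma_eW_eD_e(v)d_e\Big\}^2\le\frac{C\nu^2s(K+\ell)}{N}\,\Ew\sup_\U\Lambda .
\]
Take expectations over $\Ev_0\supseteq\Ev$ and use the first claim of Lemma \ref{design}.
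\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $Z=\sup_\U|\ip{v}{\hat b-\hat A\theta}|$. By \eqref{score} and Lemmas \ref{means}(c), \ref{design} and \ref{noise}, with $d=CsK$, the quantity $\E[\one_\Ev Z^2]$ obeys the bound in the theorem.

Work on $\Ev$ and consider one iteration. Let $S_1$ be the set of coordinates that $\mathcal T$ keeps, and let $S=S_1\cup\supp\theta^k\cup\supp\theta$. Put $g=\{\theta^k+\mu^{-1}(\hat b-\hat A\theta^k)\}_S$. Since $|S|\le3\bar s$,
\[
\|g-\theta\|=\|(I-\mu^{-1}\hat A_S)(\theta^k-\theta)+\mu^{-1}(\hat b-\hat A\theta)_S\|\le(1-\mu^{-2})\|\theta^k-\theta\|+Z/\mu .
\]
Let $S_2=\supp\theta\setminus S_1$, so that $\theta^{k+1}-\theta=(g-\theta)_{S_1\cup S_2}-g_{S_2}$. If $S_2$ is nonempty, then $S_1\setminus\supp\theta$ has at least $\bar s-s$ coordinates. On each of them $g$ agrees with $g-\theta$, and its norm is at least as large as on any coordinate of $S_2$. Hence
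\[
\|g_{S_2}\|^2\le\frac{s}{\bar s-s}\|g-\theta\|^2\le\mu^{-4}\|g-\theta\|^2 .
\]
It follows that $\|\theta^{k+1}-\theta\|\le(1+\mu^{-2})\|g-\theta\|\le(1-\mu^{-4})\|\theta^k-\theta\|+Z$. The last iterate is therefore within $RK^{-\alpha}+\mu^4Z$ of $\theta$. Projection onto a ball containing $\gamma$ does not increase the distance to $\gamma$.

Off $\Ev$ the loss is at most $4R^2$. As $\Delta\le1$ implies $K\le Cnm$, this event contributes at most $CR^2K^{-2\alpha}$.
\end{proof}

\section{Proofs for Section \ref{multi}}

\begin{proof}[Proof of Theorem \ref{thm2}]
A subscript $j$ refers to the resolution $(J_j,K_j)$. Since $K_j>J_j$ and $2^{j_*}<\kappa$,
\[
\Delta_j=2^j\Delta(J,K)\le c\,2^j/\kappa\le c\min(1,\eta_j),\qquad J_j^2\log(nm)\le C\Delta_j^2\,nm^2 .
\]
So Lemmas \ref{design} and \ref{noise} apply at every resolution. Let $\Ev^*$ be the intersection of their events. We have $K\le Cnm$ and $j_*+1\le C\log(nm)$, so the complement of $\Ev^*$ contributes at most $CR^2K^{-2\alpha}$ to the risk. On $\Ev^*$, for $c$ small and every $|S|\le2s$, both $\hat G_{j,S}$ and $\bar G_{j,S}$ are within $\eta_j$ of $G_{j,S}$ in operator norm.

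Fix $S_0\supseteq\supp\gamma$ of size $s$, and put
\[
Y=\max\{\|\tilde\gamma^S-\gamma\|:S\supseteq S_0,\ |S|\le2s\}.
\]
The criterion that defines $\hat S$ is at most $2Y$ at $S_0$, and hence at $\hat S$. Comparing with $S=\hat S\cup S_0$ gives $\|\tilde\gamma-\gamma\|\le3Y$. It remains to bound $\E[\one_{\Ev^*}Y^2]$.

Fix $S\supseteq S_0$ with $|S|\le2s$. Every $v\in E_j$ satisfies $\ip{v}{G_jv}\ge\eta_j\|v\|^2$. By Lemma \ref{means}(b) and $r\ge2$,
\[
\dim E_j\le\tr G_{j,S}/\eta_j\le CsK2^{-(2r-2)j}\le CsK4^{-j}.
\]
Thus $\dim H_j\le CsK4^{-j}$ for $j\ge1$.

The $Q_j$ have orthogonal ranges and sum to the identity on $H_0$, which contains $\gamma$. Therefore
\begin{equation}\label{pyth}
\|\tilde\gamma^S-\gamma\|^2=\sum_j\|Q_j(\hat A_{j,S}^{-1}\hat b_{j,S}-\gamma)\|^2\le2\sum_j\|\theta_j-\gamma\|^2+2\sum_j\sup_w\ip{v}{\hat b_j-\hat A_j\theta_j}^2 .
\end{equation}
Here $w$ runs over the unit ball of the range of $Q_j$, and $v=\hat A_{j,S}^{-1}\Pi_jw$, with $\Pi_j$ the orthogonal projection onto $\V_{K_j,S}$. These $v$ have three properties.
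\begin{itemize}
\item Their norms are at most $\mu$.
\item They lie in a subspace of $\V_{K_j,S}$ of dimension at most $CsK4^{-j}$ that is determined by the times and covariates. For $j=0$ we may take $\V_{K,S}$ itself.
\item If $j<j_*$, then $w\perp H_{j+1}\supseteq\hat A_{j,S}^{-1}E_j$, so $v\perp E_j$. Hence $\ip{v}{\hat G_jv}\le2\eta_j\|v\|^2$ and $\ip{v}{\bar G_jv}\le4\mu^2\eta_j$.
\end{itemize}

Insert \eqref{score} into \eqref{pyth}, maximize each summand over $S$, and take expectations on $\Ev^*$. The approximation errors and the terms $T_1$ contribute at most $C\sum_jR^2K_j^{-2\alpha}\le CR^2K^{-2\alpha}$. By Lemma \ref{noise}(b), with zero subspaces off $\Ev^*$, the terms $T_2$ contribute at most
\[
C\sum_{j\le j_*}\frac{2^jJ(sK4^{-j}+s\ell)}{nm^2}\le\frac{Cs(JK+J_*\ell)}{nm^2}.
\]
By Lemma \ref{noise}(c) and $j_*+1\le CJ$, the terms $T_3$ contribute at most
\[
C\sum_{j\le j_*}\frac{s(K_j+\ell)}{J_j\,nm^2}\le\frac{C(j_*+1)s(K+\ell)}{J\,nm^2}\le\frac{Cs(K+\ell)}{nm^2}.
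\]
For $T_4$ use Lemma \ref{means}(c), with the third property when $j<j_*$ and with $\ip{v}{\bar G_jv}\le C$ when $j=j_*$. The contribution is at most
\[
C\sum_{j<j_*}J_j^{-2r}\eta_j+CJ_*^{-2r}=\frac{CJ^{-2r}}{\kappa}\sum_{j<j_*}2^{-j}+CJ_*^{-2r}.
\]
Adding the four contributions proves the theorem.
\end{proof}

\section{Proofs for Section \ref{minimax}}

For $x>0$, define the decreasing functions
\[
\sK(x)=(R^2/x)^{1/(2\alpha)},\qquad \sJ(x)=\min\{x^{-1/(2r)},\,(x\sK(x))^{-1/(2r-1)}\}.
\]
Direct substitution gives
\begin{equation}\label{bal}
x\,\sJ(x)^{2r}\max\{1,\sK(x)/\sJ(x)\}=1,\qquad
\rho_1=\frac{s\sK(\rho_1)}{nm},\qquad
\rho_4=\frac{s\sK(\rho_4)\sJ(\rho_4)}{nm^2}.
\end{equation}
For the last identity, note that $s\sK(x)\sJ(x)/(nm^2x)$ is the minimum of two decreasing functions, which equal one at the two entries in the definition of $\rho_4$. Also $\kappa_0=\max\{1,\sK(\rho)/\sJ(\rho)\}$. By \ref{B1}, $n$ exceeds any given constant if $c_0$ is small. By \ref{B2} and \eqref{bal}, $\rho\le1$ and $\sJ(\rho)=(\rho\kappa_0)^{-1/(2r)}\ge\log(nm)$.

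\begin{proof}[Proof of Theorem \ref{thm3}, upper bound]
Let $K$, $J$ and $J_*$ be the least powers of two that are at least $\sK(\rho)$, $\max\{m,\sJ(\rho)\}$ and $\max\{m,\rho^{-1/(2r)}\}$, respectively. Then $J\le J_*$ and $\kappa=\max(1,K/J)\le2\kappa_0$. By \eqref{bal} and $\rho\ge\max_k\rho_k$,
\begin{equation}\label{terms}
R^2K^{-2\alpha}+\frac{J^{-2r}}{\kappa}+J_*^{-2r}+\frac{sJK}{nm^2}+\frac{sJ_*\ell}{nm^2}\le C\rho .
\end{equation}

Suppose that $K>J_*$. Then $\kappa_0>1$, so $r\ge2$ by \ref{B3}. By \eqref{terms}, $\kappa^2\Delta(J,K)^2\le C\kappa_0^4\rho\log(qnm)\log(nm)\le Cc_0$. Theorem \ref{thm2} gives the bound.

Suppose that $K\le J_*$. If $m\ge\rho^{-1/(2r)}$, then $J_*=J$. Otherwise $\sK(\rho)\le2\rho^{-1/(2r)}$, which gives $\sJ(\rho)\ge\rho^{-1/(2r)}/2$ and $J_*\le4J$. In both cases $sJ_*K/(nm^2)\le C\rho$, so $\Delta(J_*,K)^2\le Cc_0$ by \ref{B1} and \ref{B2}. Moreover, $\rho\ge\rho_3$ implies $J_*\le2\max\{m,(nm^2)^{1/3}\}$, so $J_*^2\log(nm)/(nm^2)$ is small by \ref{B1}. Theorem \ref{thm1} at resolution $(J_*,K)$ gives the bound.
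\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}, lower bound]
It suffices to prove the bound with each $\rho_k$ in place of $\rho$. In this proof $J$ and $K$ are arbitrary integers.

\emph{Testing.} Suppose that $M\ge2$ laws satisfy $\mathrm{KL}(P_\vartheta,Q)\le(\log M)/10$ for a common $Q$. Then every test among them has average error at least $1/4$. This follows from Fano's inequality for $M\ge3$ and from Pinsker's inequality for $M=2$.

\emph{Coefficients.} For unit vectors $\vartheta_1,\dots,\vartheta_K\in\R^q$ and $t$ in bin $k$, set
\[
\gamma_\vartheta(t)=\delta\chi(t)\vartheta_k .
\]
We use two families.
\begin{enumerate}[label=(\Roman*)]
\item Let $\chi(t)=\chi_0(Kt-k+1)$ on bin $k$, for a fixed nonzero smooth function $0\le\chi_0\le1$ with compact support in $(0,1)$. Let $\vartheta_k$ have entries $\pm s^{-1/2}$ in its first $s$ coordinates. The Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $M\ge2$ sign patterns, with $\log M\ge csK$, any two of which differ in at least $sK/8$ places. If $sK<8$, use two opposite patterns.
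\item Let $K=1$ and $\chi\equiv1$. If $q\ge4s$, there are $M\ge2$ subsets of size $s$, with $\log M\ge cs\ell$, whose symmetric differences have at least $s/2$ elements (Massart, 2007, Lemma 4.10). Let $\vartheta_1$ range over their normalized indicators. If $q<4s$, then $\ell$ is bounded and we use sign patterns as in (I).
\end{enumerate}
In both families, distinct members satisfy $\|\gamma_\vartheta-\gamma_{\vartheta'}\|^2\ge c\delta^2$, and \ref{A5} holds if $\delta K^\alpha\le cR$. The times are uniform and the errors are standard normal throughout.

\emph{The terms $\rho_1$ and $\rho_2$.} Take $\xi_i=0$ and i.i.d.\ $z_{ij}\sim N(0,I_q)$. The divergence from the model with $\gamma=0$ is at most $nm\delta^2/2$. Use (I) with $K=\lceil\sK(\rho_1)\rceil$ and $\delta^2=c\rho_1$, and (II) with $\delta^2=c\rho_2$. The testing bound gives risks of at least $c\rho_1$ and $c\rho_2$.

\emph{Endogenous effects.} Let $J\ge4\log(nm)$ and $\kappa=\max(1,K/J)$. Choose a smooth $b$ supported in $[-1,1]$ with $\sum_{l\in\mathbb Z}b(x-l)^2=1$. Let $b_1,\dots,b_J$ be the functions $b(Jt-l)$, periodized with period one. Then $\Gamma(t,t')=\sum_lb_l(t)b_l(t')$ satisfies $\Gamma(t,t)=1$ and $|\Gamma|\le1$, and it vanishes when the circular distance between $t$ and $t'$ is at least $2/J$. Write $k\sim l$ if $b_l$ is not identically zero on bin $k$. Each $l$ has at most $4\kappa$ such bins.

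For each individual, whose index we suppress, draw independent $a_{kl},w_j\sim N(0,I_q)$. Take $\omega=(a_{kl})$ and, for $t$ in bin $k$, let
\begin{align*}
u(t)&=\chi(t)\sum_lb_l(t)a_{kl},& z_j&=u(t_j)+\sqrt{2-\chi(t_j)^2}\,w_j,\\
g_l&=\sum_{k'\sim l}\vartheta_{k'}^\T a_{k'l},& \xi(t)&=-2\delta\sum_lb_l(t)g_l .
\end{align*}
Given its time, $z_j$ is $N(0,2I_q)$, and \ref{A1}--\ref{A3} hold. The $g_l$ are independent centered normal variables, with variances at most $4\kappa$ that do not depend on $\vartheta$.

Given the times, the stacked vectors $z$ and $y$ of an individual are jointly centered Gaussian, and
\begin{align*}
\Cov(z_j,\xi(t_{j'}))&=-2\Gamma(t_j,t_{j'})\gamma_\vartheta(t_j),\\
\Cov(z_j,z_{j'})&=\chi(t_j)\chi(t_{j'})\Gamma(t_j,t_{j'})\one\{t_j,t_{j'}\text{ share a bin}\}\,I_q\qquad(j\ne j').
\end{align*}
The law of $z$ does not depend on $\vartheta$. Neither does the law of $y$, because its covariance involves $\vartheta$ only through $|\vartheta_k|^2=1$. Let $Q$ be the law under which, given the times, $y$ and $z$ are independent with these marginals. It is the same for all $\vartheta$.

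The cross covariance $\Sigma_{zy}$ has blocks
\[
\Cov(z_j,y_{j'})=\Cov(z_j,z_{j'})\gamma_\vartheta(t_{j'})-2\Gamma(t_j,t_{j'})\gamma_\vartheta(t_j).
\]
This is zero for $j=j'$, and otherwise has norm at most $3\delta|\Gamma(t_j,t_{j'})|$. Because of the $w_j$ and the errors, $\Sigma_z\succeq I$ and $\Sigma_{y|z}\succeq I$. So, given the times, one individual's divergence from $Q$ is
\[
\tfrac12\log\det\big(I+\Sigma_{y|z}^{-1/2}\Sigma_{zy}^\T\Sigma_z^{-1}\Sigma_{zy}\Sigma_{y|z}^{-1/2}\big)\le\tfrac12\|\Sigma_{zy}\|_F^2 .
\]
Two uniform times are within circular distance $2/J$ with probability $4/J$. For the whole sample, therefore,
\[
\mathrm{KL}(P_\vartheta,Q)\le18\,nm^2\delta^2/J .
\]

It remains to enforce \ref{A4}. Almost every point lies in at most two of the supports of the $b_l$, so $\|\xi\|_{H^r}^2\le C\delta^2J^{2r-1}\sum_lg_l^2$. A chi-squared variable with $J$ degrees of freedom exceeds $16J$ with probability at most $e^{-3J}$. If $\delta^2\kappa J^{2r}\le c$, it follows that $\|\xi\|_{H^r}\le L$ except with probability $e^{-3J}$. Replace $\xi$ by zero whenever its norm exceeds $L$. The new effect is periodic, is centered by symmetry, and satisfies \ref{A4}. The law of the sample changes by at most $ne^{-3J}\le1/8$ in total variation, so testing errors drop by at most $1/8$. We conclude that the minimax risk is at least $c\delta^2$ whenever
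\begin{equation}\label{constraints}
\delta K^\alpha\le cR,\qquad \delta^2\kappa J^{2r}\le c,\qquad nm^2\delta^2/J\le c\log M .
\end{equation}

\emph{The terms $\rho_3$ and $\rho_4$.} Use (II) with $J=4\lceil\rho_3^{-1/(2r)}\rceil$ and $\delta^2=c'\rho_3$. Use (I) with $K=\lceil\sK(\rho_4)\rceil$, $J=4\lceil\sJ(\rho_4)\rceil$ and $\delta^2=c'\rho_4$. In both cases $J\ge4\sJ(\rho)\ge4\log(nm)$. For $c'$ small, \eqref{constraints} follows from the definition of $\rho_3$ in the first case and from \eqref{bal} in the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{informative}]
Let $h=n^{-\alpha/(3\alpha+1)}$, and use family (I) with $K=\lceil h^{-1/\alpha}\rceil$ and $\delta=ch$. If $|t_{i1}-t_{i2}|\ge h$, let $\xi_i$ be the line through the two points $(t_{ij},-z_{ij}\gamma_\vartheta(t_{ij}))$. Otherwise let $\xi_i=0$. Then $\|\xi_i\|_{H^r}\le C\delta/h\le L$. In the first case the responses are pure noise. The divergence from the model with $\gamma=\xi_i=0$ is therefore at most $2nh\delta^2\le2c^2K$. For $c$ small, the testing bound gives a risk of at least a constant times $h^2$.
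\end{proof}

\end{document}
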